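\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\N}{\mathcal N}
\newcommand{\Hs}{\mathcal H}
\newcommand{\es}{\check\eta^{\mathrm{std}}}
\newcommand{\er}{\check\eta^{\mathrm{Riem}}}
\newcommand{\BKM}{\mathrm{BKM}}
\newcommand{\id}{\mathrm{id}}

\title{Reverse Data Processing at a Fixed Reference State:\\
A Dimension-Free Analysis via Local Behaviour}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
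Let $\sigma$ be a full-rank state of a finite-dimensional system. Suppose that a channel $\N$ preserves at least a fraction $\eta$ of the squared Riemannian length of every tangent vector at $\sigma$. What fraction of the divergence $D_f(\rho\|\sigma)$ must it preserve for all $\rho$, if the answer may depend on neither the dimension nor $\sigma$? We settle this for every standard quantum $f$-divergence with its induced metric. The guaranteed fraction has order $\eta$ if $f$ is comparable to $(x-1)^2$, and order $\eta^2$ if the divergence is bounded. In all other cases, including the relative entropy, it is zero for every $\eta<1$. For classical channels we find its order whenever $f(0^+)<\infty$; for the relative entropy this is $\eta^2\log(1/\eta)$ as $\eta\to0$.

For the quantum relative entropy, one more local condition is enough. If the hypothesis holds for both the Bogoliubov--Kubo--Mori and the Bures metric, then a fraction $\eta^2/(704\log(8/\eta))$ is preserved, and the exponent two is optimal. As an application, when the input and output dimensions agree and $\N(\sigma)$ has full rank, a single eigenvalue gives dimension-free upper and lower bounds on the worst-case fraction of mutual information preserved at input marginal $\sigma$. The main tool is a reverse data processing inequality for hockey-stick divergences.
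\end{abstract}

\tableofcontents

\section{Introduction}

This work examines how far the local behaviour of a quantum divergence determines its global behaviour under noise. We consider the standard $f$-divergences $D_f$ of Petz \cite{Petz}, where $f$ is operator convex. They include the relative entropy and the squared Hellinger distance. To second order near a full-rank state $\sigma$, each of them is a monotone Riemannian metric $\|\cdot\|_{\kappa_f,\sigma}^2$ \cite{LR99,HR15}. The metric describes parameter estimation near $\sigma$, and the effect of a channel on it is a problem in linear algebra. The divergence describes tests of $\sigma$ against arbitrary alternatives, and the effect of a channel on it is a non-convex optimisation problem.

A \emph{reverse data processing inequality} states that a channel preserves a definite fraction of a divergence. The best such fraction is the \emph{expansion coefficient}. If both states are free to vary, the coefficient of the relative entropy vanishes for every non-unitary channel whose output is no larger than its input \cite{BGSW}. Iyer, Wu, Belzig and Smith \cite{IWBS} extended this obstruction to other $f$-divergences. They also began a systematic comparison of divergence and Riemannian coefficients up to universal constants, in which bounded and unbounded divergences behave differently. Their application to Markov chains uses the fixed point of the channel as a reference state, and they close by asking about coefficients of that kind.

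Here we hold the reference state fixed, and compare
\[
\es_f(\N,\sigma):=\inf_{\rho\ne\sigma}\frac{D_f(\N(\rho)\|\N(\sigma))}{D_f(\rho\|\sigma)}
\qquad\text{with}\qquad
\er_\kappa(\N,\sigma):=\inf_{\substack{X=X^*\neq0\\ \Tr X=0}}\frac{\|\N(X)\|_{\kappa,\N(\sigma)}^2}{\|X\|_{\kappa,\sigma}^2}.
\]
The second quantity is the smallest eigenvalue of an explicit matrix, and it is positive exactly when $\N$ is injective. Letting $\rho\to\sigma$ shows that $\es_f\le\er_{\kappa_f}$. The question is whether there is a converse.

The converses known to us depend on the size of the system. For the relative entropy, whose metric is the Bogoliubov--Kubo--Mori (BKM) metric, the comparison of Gao and Rouz\'e \cite[Lemma 2.2]{GR22} gives $\es_f\gtrsim\lambda\log(1/\lambda)\,\er_\BKM$, where $\lambda$ is the smallest eigenvalue of $\sigma$. This factor is exponentially small in the number of qubits. The lower bounds of LaRacuente and Smith \cite{LS23} for quantum Markov semigroups involve a Pimsner--Popa index. Asymptotic decay rates for primitive channels were compared in \cite{TTG}, where the prefactors may depend on the dimension and the fixed point.

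For \emph{contraction} coefficients, a dependence on the size is unavoidable. The classical comparisons \cite{Rag,MZ} involve $\lambda$, and even the tight quantum result of Gao and Guo \cite{GG} loses a logarithm. Indeed, a step of the random walk on an $n$-vertex expander of large fixed degree contracts $\chi^2$ strongly. Yet it removes only a constant from the relative entropy $\log n$ of a point mass.

We find that expansion is different. Define the guaranteed fraction
\begin{equation}\label{eq:envelope}
\Lambda_f(\eta):=\inf\bigl\{\es_f(\N,\sigma):\ \er_{\kappa_f}(\N,\sigma)\ge\eta\bigr\},\qquad 0<\eta<1,
\end{equation}
where the infimum runs over all finite dimensions, all channels and all full-rank states. Our first main result (Theorem~\ref{thm:class}) determines it for every $f$, up to constants depending only on $f$:
\[
\Lambda_f(\eta)\asymp\begin{cases}
\eta&\text{if $f$ is comparable to }(x-1)^2,\\
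\eta^2&\text{if $D_f$ is bounded},\\
0&\text{otherwise.}
\end{cases}
\]
The first line is elementary. The second says that a channel which retains a fraction $\eta$ of the quantum Fisher information at one state retains a fraction of order $\eta^2$ of the squared Hellinger distance from that state to \emph{every} other state. To our knowledge this is new even for classical channels.

The relative entropy falls under the third line. This is in sharp contrast with the setting where both states vary, in which its divergence and Riemannian coefficients are equal \cite{GR22,BGSW}. The failure is a quantum effect: classically, the guaranteed fraction has order $\eta^2\log(1/\eta)$ (Theorem~\ref{thm:classical}). Our second main result (Theorem~\ref{thm:relent}) repairs it using the Bures metric, which corresponds to the smallest function $\kappa_{\min}$:
\[
\min\bigl\{\er_\BKM(\N,\sigma),\ \er_{\min}(\N,\sigma)\bigr\}\ge\eta
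\quad\Longrightarrow\quad
D(\N(\rho)\|\N(\sigma))\ge\frac{\eta^2}{704\log(8/\eta)}\,D(\rho\|\sigma)\quad\text{for all }\rho.
\]
Two eigenvalue computations therefore certify a reverse data processing inequality with no loss in the dimension.

The proofs use several established ideas. We rely on Frenkel's integral formula \cite{Frenkel} in the form given by Hirche and Tomamichel \cite{HT24}; it was used to compare entropy and BKM contraction in \cite{GG2}. We also use a variant of the smoothing lemma of Datta and Renner \cite{DR09}, and the Birman--Schwinger method of counting eigenvalues. The new step is to apply the local hypothesis to rank-one, non-Hermitian tangent vectors. This turns a quadratic assumption at $\sigma$ into a linear bound on the part of $\rho$ that is much larger than $\sigma$.

The paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:prelim} fixes notation and collects the facts we need about divergences and metrics.
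\item Section~\ref{sec:tails} proves a reverse data processing inequality for hockey-stick divergences.
\item Section~\ref{sec:positive} derives the bounds for the Hellinger distance and the relative entropy, shows that their exponent is optimal, and treats classical channels.
\item Section~\ref{sec:negative} constructs the counterexamples and completes the classification.
\item Section~\ref{sec:apps} gives applications to mutual information, hypothesis testing and quantum Markov chains.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

All Hilbert spaces are finite-dimensional, and logarithms are natural. Throughout, $\N:\mathcal B(\Hs_A)\to\mathcal B(\Hs_B)$ is a quantum channel with $\dim\Hs_A\ge2$, the state $\sigma$ has full rank, and $\tau:=\N(\sigma)$. We replace $\Hs_B$ by the support of $\tau$. We write $\langle X,Y\rangle=\Tr X^*Y$, $\re X=(X+X^*)/2$, $L_A(X)=AX$ and $R_A(X)=XA$. The Schatten norms are $\|\cdot\|_1$ and $\|\cdot\|_2$, and $Y_+$ is the positive part of a Hermitian operator $Y$. Recall that $\Tr Y_+=\max_P\Tr PY$, where $P$ runs over projections. The symbol $\asymp$ means equality up to positive factors that depend only on $f$.

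Fix Kraus operators $K_1,\dots,K_n$ of $\N$. For an operator $x$ from any Hilbert space into $\Hs_A$, put $\tilde x:=\sum_mK_mx\otimes\langle m|$. This depends linearly on $x$, and
\begin{equation}\label{eq:tilde}
\tilde x\,\tilde y^*=\N(xy^*),\qquad \|\tilde x\|_2=\|x\|_2 .
\end{equation}

\subsection{Standard $f$-divergences and Operator Convex Functions}

Let $\mathcal F$ be the set of operator convex $f:(0,\infty)\to\mathbb R$ with $f(1)=f'(1)=0$ and $f''(1)>0$. The condition $f'(1)=0$ is only a normalisation, and it makes $f$ non-negative. For positive definite $A$ and $B=\sum_jb_j|j\rangle\langle j|$, the standard $f$-divergence is
\begin{equation}\label{eq:Df}
D_f(A\|B)=\sum_jb_j\langle j|f(A/b_j)|j\rangle .
\end{equation}
If $f(0^+)<\infty$, this extends continuously to $A\ge0$. On states, $f(x)=x\log x-x+1$ gives the relative entropy $D$, and $f(x)=(\sqrt x-1)^2$ gives
\[
H(\rho\|\sigma):=\|\rho^{1/2}-\sigma^{1/2}\|_2^2 .
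\]
Comparing the two functions shows that $H\le D$.

Every $f\in\mathcal F$ can be written as \cite{LR99,HR15}
\begin{equation}\label{eq:nu}
f(x)=(x-1)^2\nu(x),\qquad \nu(x)=c+\int_{[0,\infty)}\frac{d\mu(s)}{x+s},
\end{equation}
with $c\ge0$ and $\mu$ a positive measure. Thus $\nu$ is positive and non-increasing, while $x\nu(x)$ is non-decreasing and concave. The induced metric is given by
\begin{equation}\label{eq:kappa}
\kappa_f(x)=\frac{\nu(x)+x^{-1}\nu(x^{-1})}{f''(1)},\qquad k(x):=x\kappa_f(x)=\kappa_f(x^{-1}).
\end{equation}
By \eqref{eq:nu}, the function $k$ is non-decreasing and concave, with $k(1)=1$.

\begin{definition}
We call $f\in\mathcal F$ \emph{quadratic} if $f(0^+)<\infty$ and $c>0$, that is, if $f(x)\asymp(x-1)^2$. We call $f$ \emph{bounded} if $f(0^+)<\infty$ and $\lim_{x\to\infty}f(x)/x<\infty$.
\end{definition}

The second condition holds exactly when $D_f$ is bounded on pairs of states, or equivalently when $\kappa_f$ is bounded.

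\subsection{Expansion Coefficients at a Fixed State}

Let $\kappa$ be any of the functions \eqref{eq:kappa}, and let $A>0$ have eigenvalues $\lambda_i$. For an arbitrary operator $X$, written in the eigenbasis of $A$, set
\[
\|X\|_{\kappa,A}^2:=\sum_{i,j}m_{ij}|X_{ij}|^2,\qquad m_{ij}=m_{ji}=\frac{\kappa(\lambda_i/\lambda_j)}{\lambda_j}.
\]
This form is a positive mixture of the forms $\langle X,(L_A+sR_A)^{-1}X\rangle$ and $\langle X,(sL_A+R_A)^{-1}X\rangle$, $s\in[0,1]$. Consequently,
\begin{equation}\label{eq:order}
0<A\le uB\quad\Longrightarrow\quad\|X\|_{\kappa,B}^2\le u\|X\|_{\kappa,A}^2 .
\end{equation}
The Bures metric, with $\kappa_{\min}(x)=2/(1+x)$, and the BKM metric, with $\kappa_\BKM(x)=\log x/(x-1)$, are
\[
\|X\|_{\min,A}^2=2\langle X,(L_A+R_A)^{-1}X\rangle,\qquad
\|X\|_{\BKM,A}^2=\int_0^\infty\Tr\bigl[X^*(A+r)^{-1}X(A+r)^{-1}\bigr]dr .
\]
The former is the quantum Fisher information.

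The coefficients $\es_f(\N,\sigma)$ and $\er_\kappa(\N,\sigma)$ were defined in the introduction. In the first, $\rho$ runs over full-rank states; if $f(0^+)<\infty$, singular states may be included by continuity. Both coefficients lie in $[0,1]$ by data processing. For traceless Hermitian $X$ we have \cite{LR99}
\begin{equation}\label{eq:local}
D_f(\sigma+\varepsilon X\|\sigma)=\tfrac12f''(1)\,\varepsilon^2\|X\|_{\kappa_f,\sigma}^2+o(\varepsilon^2).
\end{equation}

We will need non-Hermitian tangent vectors. For Hermitian $X_1,X_2$, the symmetry of $m_{ij}$ gives $\|X_1+iX_2\|^2=\|X_1\|^2+\|X_2\|^2$. Moreover, $\sigma$ is a unit vector orthogonal to the traceless operators, and $\N$ maps it to the unit vector $\tau$. Hence, if $\eta\le\er_\kappa(\N,\sigma)$, then
\begin{equation}\label{eq:allX}
\|\N(X)\|_{\kappa,\tau}^2\ge\eta\,\|X\|_{\kappa,\sigma}^2\qquad\text{for every }X\in\mathcal B(\Hs_A).
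\end{equation}

\section{A Reverse Data Processing Inequality for Hockey-Stick Divergences}\label{sec:tails}

A metric at $\sigma$ approximates a divergence poorly when part of $\rho$ is much larger than $\sigma$. That part is measured by the hockey-stick divergence
\[
E_u(A\|\sigma):=\Tr(A-u\sigma)_+,\qquad A\ge0,\ u>0 .
\]
We show that a channel with a positive Bures coefficient cannot destroy it, although the channel may lower the level $u$ at which it is visible. Two lemmas prepare the argument. The operators in them may be rectangular.

\begin{lemma}\label{lem:factor}
If $aa^*\le\sigma$ and $bb^*\le\sigma$, then $\|xa^*+by^*\|_{\min,\sigma}^2\le2\|x\|_2^2+2\|y\|_2^2$. In particular,
\begin{equation}\label{eq:factor}
aa^*\le u\sigma\quad\Longrightarrow\quad\|\re(xa^*)\|_{\min,\sigma}\le\sqrt u\,\|x\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $X=xa^*+by^*$, $G=(L_\sigma+R_\sigma)^{-1}X$ and $t=\langle G,X\rangle=\frac12\|X\|^2_{\min,\sigma}$. Then
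\[
t\le\|Ga\|_2\|x\|_2+\|b^*G\|_2\|y\|_2,\qquad \|Ga\|_2^2+\|b^*G\|_2^2\le\langle G,(R_\sigma+L_\sigma)G\rangle=t .
\]
By Cauchy--Schwarz, $t\le\|x\|_2^2+\|y\|_2^2$. For \eqref{eq:factor}, apply this with $a/\sqrt u$ in place of both $a$ and $b$, and $\sqrt u\,x/2$ in place of both $x$ and $y$.
\end{proof}

The next lemma is a version of the smoothing argument in \cite{DR09}.

\begin{lemma}\label{lem:cut}
If $WW^*=A$ and $u>0$, then $W=w+q$ with $ww^*\le u\sigma$ and $\|q\|_2^2\le E_u(A\|\sigma)$.
\end{lemma}

\begin{proof}
Put $\Delta=(A-u\sigma)_+$ and $G=u\sigma+\Delta$, so that $A\le G$. Take $w=u\sigma G^{-1}W$ and $q=\Delta G^{-1}W$. Since $BG^{-1}B\le B$ whenever $0\le B\le G$, we get $ww^*\le u\sigma$ and $qq^*\le\Delta$.
\end{proof}

\begin{theorem}[Reverse Data Processing for Hockey-Stick Divergences]\label{thm:tails}
Let $0<\eta\le\er_{\min}(\N,\sigma)$. For all $A\ge0$ and $u,v>0$,
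\[
E_u(\N(A)\|\N(\sigma))\ \ge\ \Bigl(\frac\eta2-\frac uv\Bigr)E_v(A\|\sigma).
\]
\end{theorem}

\begin{proof}
We may assume that $\eta v/2>u$. Let $W=A^{1/2}$. Lemma~\ref{lem:cut}, applied at the output, gives $\tilde W=w'+q'$ with $w'w'^*\le u\tau$ and $\|q'\|_2^2\le E_u(\N(A)\|\tau)$. Define $\Gamma\ge0$ on $\Hs_A$ by
\[
\langle\xi,\Gamma\xi\rangle=\|q'(\xi\otimes I)\|_2^2,\qquad\text{so that}\qquad\Tr\Gamma=\|q'\|_2^2 .
\]

\emph{Step 1: rank-one tangent vectors.} Let $e$ be a unit eigenvector of $\sigma$ with eigenvalue $\lambda$, and let $\xi$ be any unit vector. Put $z=\sqrt\lambda\,e$ and $X=W\xi\,z^*$. Since $(L_\sigma+R_\sigma)X=(\sigma+\lambda)X$,
\[
\tfrac12\|X\|_{\min,\sigma}^2=\lambda\,\langle\xi,W(\sigma+\lambda)^{-1}W\xi\rangle .
\]
By \eqref{eq:tilde} we have $\tilde z\tilde z^*\le\tau$, $\|\tilde z\|_2^2=\lambda$ and
\[
\N(X)=q'(\xi\otimes I)\,\tilde z^*+w'(\xi\otimes I)\,\tilde z^* .
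\]
Apply Lemma~\ref{lem:factor} with $a=\tilde z$, $x=q'(\xi\otimes I)$, $b=w'(\xi\otimes I)/\sqrt u$ and $y=\sqrt u\,\tilde z$. This gives $\frac12\|\N(X)\|_{\min,\tau}^2\le\langle\xi,\Gamma\xi\rangle+u\lambda$. As $\xi$ was arbitrary, \eqref{eq:allX} yields
\begin{equation}\label{eq:spec}
\eta\,W(\sigma+\lambda)^{-1}W\le u+\Gamma/\lambda\qquad\text{for every eigenvalue $\lambda$ of $\sigma$.}
\end{equation}

\emph{Step 2: all scales.} Let $\sigma\vee r$ be the function $\max\{\cdot,r\}$ applied to $\sigma$. We claim that
\begin{equation}\label{eq:allr}
\tfrac\eta2\,W(\sigma\vee r)^{-1}W\le u+\Gamma/r\qquad\text{for all }r>0 .
\end{equation}
If $r$ is an eigenvalue of $\sigma$, this follows from \eqref{eq:spec} and $\sigma+r\le2(\sigma\vee r)$. It also holds in the limit $1/r=0$. Both sides are affine in $1/r$ between consecutive eigenvalues, and also above the largest eigenvalue, so the inequality holds there too. Below the smallest eigenvalue, the left side is constant and the right side increases as $r$ decreases. This proves \eqref{eq:allr}. Since $\sigma\vee r\le\sigma+r$, we may replace $\sigma\vee r$ by $\sigma+r$ in it.

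\emph{Step 3: counting eigenvalues.} Write $n(Y>t)$ for the number of eigenvalues of $Y$ that exceed $t$. By Sylvester's law of inertia and Step 2,
\begin{align*}
n(A-v\sigma>vr)&=n\bigl((\sigma+r)^{-1/2}A(\sigma+r)^{-1/2}>v\bigr)\\
&=n\bigl(W(\sigma+r)^{-1}W>v\bigr)\le n\bigl(\Gamma>r(\eta v/2-u)\bigr).
\end{align*}
Integrating over $r>0$ gives $E_v(A\|\sigma)/v\le\Tr\Gamma/(\eta v/2-u)$, which is the assertion.
\end{proof}

\section{From Riemannian to Divergence Coefficients}\label{sec:positive}

Theorem~\ref{thm:tails} controls $\rho$ above a level of order $1/\eta$. The rest of $\rho-\sigma$ can be treated as a tangent vector at $\sigma$, provided that it is cut off with some care. In Sections~\ref{sec:hel} and~\ref{sec:rel} we fix $0<\eta\le\er_{\min}(\N,\sigma)$ and a full-rank state $\rho$, and write
\[
v:=8/\eta\ge8,\qquad W:=\rho^{1/2},\qquad S:=\sigma^{1/2},\qquad\rho':=\N(\rho),\qquad\beta:=H(\rho'\|\tau).
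\]

\subsection{The Hellinger Distance}\label{sec:hel}

We start from the identity $\rho-\sigma=\re[(W-S)(W+S)^*]$, and truncate only the second factor.

\begin{lemma}[A Truncated Tangent Vector]\label{lem:test}
There is a decomposition $W=w+q$, with $ww^*\le v\sigma$ and $\|q\|_2^2\le v\beta$, for which
\[
X:=\re[(W-S)(w+S)^*],\qquad V:=\re[(W-S)q^*]
\]
satisfy $\rho-\sigma=X+V$ and $\|\N(X)\|_{\min,\tau}^2\le12v\beta$.
\end{lemma}

\begin{proof}
Every projection $P$ satisfies $\|P\rho'^{1/2}\|_2^2\le2\|P\tau^{1/2}\|_2^2+2\beta$, so $E_2(\rho'\|\tau)\le2\beta$. Theorem~\ref{thm:tails} with $u=2$ then gives $E_v(\rho\|\sigma)\le(4/\eta)\cdot2\beta=v\beta$. Lemma~\ref{lem:cut} provides $w$ and $q$, and clearly $\rho-\sigma=X+V$.

Put $T:=\tau^{1/2}\rho'^{-1/2}\tilde W$. Since $\tilde W\tilde W^*=\rho'$, we have $TT^*=\tau$ and $\|\tilde W-T\|_2^2=\beta$. Hence $\rho'-\tau=\re[(\tilde W-T)(\tilde W+T)^*]$. Subtracting $\N(V)=\re[(\tilde W-\tilde S)\tilde q^*]$ leaves
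\[
\N(X)=\re\bigl[(\tilde W-T)(\tilde w+T)^*\bigr]+\re\bigl[\tilde q\,(\tilde S-T)^*\bigr].
\]
Here $\tilde w\tilde w^*\le v\tau$ and $\tilde S\tilde S^*=TT^*=\tau$. Four applications of \eqref{eq:factor} give
\[
\|\N(X)\|_{\min,\tau}\le(\sqrt v+1)\sqrt\beta+2\|q\|_2\le\bigl(3+8^{-1/2}\bigr)\sqrt{v\beta}\le\sqrt{12v\beta}.\qedhere
\]
\end{proof}

\begin{theorem}[Fisher Information Controls the Hellinger Distance]\label{thm:hel}
If $0<\eta\le\er_{\min}(\N,\sigma)$, then every state $\rho$ satisfies
\[
H(\N(\rho)\|\N(\sigma))\ge\frac{\eta^2}{480}\,H(\rho\|\sigma).
\]
\end{theorem}

\begin{proof}
By continuity we may take $\rho$ of full rank. Let $\rho_t=(1-t)\sigma+t\rho$, with eigenvalues $a_i$. In its eigenbasis,
\[
\Bigl\|\frac{d}{dt}\rho_t^{1/2}\Bigr\|_2^2=\sum_{i,j}\frac{|(\rho-\sigma)_{ij}|^2}{(\sqrt{a_i}+\sqrt{a_j})^2}\le\frac12\|\rho-\sigma\|_{\min,\rho_t}^2 .
\]
Write $\rho-\sigma=X+\re(qW^*)-\re(qS^*)$, and note that $\rho\le\rho_t/t$ and $\sigma\le\rho_t/(1-t)$. By \eqref{eq:order} and \eqref{eq:factor},
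\[
\|\rho-\sigma\|_{\min,\rho_t}\le\frac{\|X\|_{\min,\sigma}+\|q\|_2}{\sqrt{1-t}}+\frac{\|q\|_2}{\sqrt t}.
\]
Integration over $t\in[0,1]$ gives $\sqrt{H(\rho\|\sigma)}\le\sqrt2\,(\|X\|_{\min,\sigma}+2\|q\|_2)$. By Lemma~\ref{lem:test} and \eqref{eq:allX}, $\|X\|_{\min,\sigma}^2\le12v\beta/\eta$. Therefore
\[
H(\rho\|\sigma)\le2(\sqrt{12}+2)^2\,\frac{v\beta}\eta\le\frac{60v\beta}{\eta}=\frac{480\beta}{\eta^2}.\qedhere
\]
\end{proof}

\subsection{The Relative Entropy}\label{sec:rel}

The same tangent vector $X$ works for the relative entropy, but we must now bound its image in the BKM metric. For Hermitian $Y$ and $u>0$, define
\[
e_Y(u):=\Tr(Y-u\sigma)_++\Tr(-Y-u\sigma)_+ .
\]
For operators on $\Hs_B$ we use $\tau$ in place of $\sigma$. We will use Frenkel's formula \cite{Frenkel} in the form of \cite[Corollary 2.3]{HT24}: for full-rank states,
\begin{equation}\label{eq:frenkel}
D(\rho\|\sigma)=\int_1^\infty\Bigl(\frac{E_s(\rho\|\sigma)}{s}+\frac{E_s(\sigma\|\rho)}{s^2}\Bigr)ds .
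\end{equation}
The next lemma collects some consequences of this formula and related identities from \cite{HT24}.

\begin{lemma}\label{lem:profile}
Let $Y$ and $Y'$ be Hermitian, and let $\rho$ be a full-rank state.
\begin{enumerate}
\item[(i)] $\|Y\|_{\BKM,\sigma}^2=2\int_0^\infty e_Y(u)\,du$.
\item[(ii)] $e_Y(u)\le\|Y\|_{\min,\sigma}^2/(2u)$ and $e_{Y+Y'}(u)\le e_Y(u)+\|Y'\|_1$.
\item[(iii)] For every $v\ge2$,
\[
\int_0^\infty\frac{e_{\rho-\sigma}(u)}{1+u}\,du\ \le\ D(\rho\|\sigma)\ \le\ 4\int_0^{v-1}\frac{e_{\rho-\sigma}(u)}{1+u}\,du+\int_v^\infty\frac{E_s(\rho\|\sigma)}s\,ds .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Y_r=(\sigma+r)^{-1/2}Y(\sigma+r)^{-1/2}$. Then $\Tr Y_r^2=\int_0^\infty2u\,[n(Y_r>u)+n(-Y_r>u)]\,du$, and $n(\pm Y_r>u)=n(\pm Y-u\sigma>ur)$. Now integrate over $r$.

(ii) For a projection $P$, Cauchy--Schwarz gives $|\Tr PY|\le\|Y\|_{\min,\sigma}\sqrt{\Tr P\sigma}$. Hence $\Tr P(\pm Y-u\sigma)\le\|Y\|_{\min,\sigma}^2/(4u)$. The second bound follows from the subadditivity of $\Tr(\cdot)_+$.

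(iii) Let $e^\pm(u)=\Tr(\pm(\rho-\sigma)-u\sigma)_+$. Then $e^+(u)=E_{1+u}(\rho\|\sigma)$, and $e^-(u)=0$ for $u\ge1$. For $u<1$ we have $e^-(u)=(1-u)\phi(u)$, where $\phi(u)=E_{1/(1-u)}(\sigma\|\rho)$ is non-increasing. Thus \eqref{eq:frenkel} reads
\[
D(\rho\|\sigma)=\int_0^\infty\frac{e^+(u)}{1+u}\,du+\int_0^1\phi(u)\,du .
\]
The lower bound is immediate. For the upper bound, Chebyshev's integral inequality gives $\int_0^1\phi\le2\int_0^1e^-\le4\int_0^1e^-(u)(1+u)^{-1}du$.
\end{proof}

\begin{theorem}[Two Metrics Control the Relative Entropy]\label{thm:relent}
If $0<\eta\le\min\{\er_{\min}(\N,\sigma),\er_\BKM(\N,\sigma)\}$, then every state $\rho$ satisfies
\[
D(\N(\rho)\|\N(\sigma))\ge\frac{\eta^2}{704\log(8/\eta)}\,D(\rho\|\sigma).
\]
\end{theorem}

\begin{proof}
We may again take $\rho$ of full rank. Let $\delta:=D(\rho'\|\tau)$, so that $\beta\le\delta$. Take $X$ and $V$ from Lemma~\ref{lem:test}, and put $Z:=\N(X)$. Theorem~\ref{thm:hel} gives $H(\rho\|\sigma)\le7.5\,v^2\beta$, and so
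\begin{equation}\label{eq:V}
\|V\|_1\le\|W-S\|_2\,\|q\|_2\le3v^{3/2}\delta .
\end{equation}

\emph{Step 1: the input.} Theorem~\ref{thm:tails} gives $E_s(\rho\|\sigma)\le(4/\eta)E_{\eta s/4}(\rho'\|\tau)$. With \eqref{eq:frenkel}, this implies
\[
\int_v^\infty\frac{E_s(\rho\|\sigma)}s\,ds\le\frac4\eta\int_2^\infty\frac{E_s(\rho'\|\tau)}s\,ds\le\frac{v\delta}2 .
\]
Since $e_{\rho-\sigma}\le e_X+\|V\|_1$, Lemma~\ref{lem:profile} yields
\begin{equation}\label{eq:input}
D(\rho\|\sigma)\le2\|X\|_{\BKM,\sigma}^2+12v^{3/2}\delta\log v+\frac{v\delta}2 .
\end{equation}

\emph{Step 2: the output.} We estimate $\int_0^\infty e_Z$ over three ranges. For small $u$, use $Z=\rho'-\tau-\N(V)$ and $\|\N(V)\|_1\le\|V\|_1$. By Lemma~\ref{lem:profile}(ii), (iii) and \eqref{eq:V},
\[
\int_0^{v^{-1/2}}e_Z(u)\,du\le2\delta+3v\delta .
\]
For intermediate $u$, Lemmas~\ref{lem:test} and~\ref{lem:profile}(ii) give $e_Z(u)\le6v\delta/u$, so
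\[
\int_{v^{-1/2}}^{v+3}e_Z(u)\,du\le6v\delta\log\bigl((v+3)\sqrt v\bigr).
\]
For large $u$, write $Z=\re(xy^*)$ with $x=\tilde W-\tilde S$ and $y=\tilde w+\tilde S$. Then $xx^*\le2(\rho'+\tau)$ and $yy^*\le2(v+1)\tau$. For $t\ge1$, the inequality $\pm Z\le\frac1{2t}xx^*+\frac t2yy^*$ therefore implies
\[
\pm Z-t(v+3)\tau\le\frac1t\,(\rho'-t^2\tau).
\]
Thus $e_Z(t(v+3))\le(2/t)E_{t^2}(\rho'\|\tau)$. Substituting $s=t^2$,
\[
\int_{v+3}^\infty e_Z(u)\,du\le(v+3)\int_1^\infty\frac{E_s(\rho'\|\tau)}s\,ds\le(v+3)\delta .
\]
For $v\ge8$ the three bounds add up to at most $13v\delta\log v$. Hence $\|Z\|_{\BKM,\tau}^2\le26v\delta\log v$.

\emph{Step 3: conclusion.} By \eqref{eq:allX}, $\|X\|_{\BKM,\sigma}^2\le(v/8)\|Z\|_{\BKM,\tau}^2$. Inserting this in \eqref{eq:input},
\[
D(\rho\|\sigma)\le\Bigl(\frac{13}2+\frac{12}{\sqrt v}+\frac1{2v\log v}\Bigr)v^2\delta\log v\le11v^2\delta\log v .
\]
Since $v=8/\eta$, this is the assertion.
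\end{proof}

\subsection{Optimality of the Exponent}

One might hope for bounds that are linear in $\eta$. A qutrit channel rules this out. In it, a surplus on a rare input fills in a deficit on a more common one.

\begin{prop}\label{prop:sharp}
Let $f\in\mathcal F$, $0<t\le1/2$ and $\varepsilon'>0$. There are $\N$ and $\sigma$ such that $\er_\kappa(\N,\sigma)\ge t/8$ for every $\kappa$, while
\[
\es_f(\N,\sigma)\le\frac{t}{4f(3/4)}\,\nu\Bigl(1+\frac1{2t}\Bigr)+\varepsilon' .
\]
The same holds among classical channels.
\end{prop}

\begin{proof}
On the basis $|0\rangle,|1\rangle,|2\rangle$, let $\sigma=\diag(1-\varepsilon-\varepsilon t^2,\ \varepsilon,\ \varepsilon t^2)$ with $\varepsilon$ small, and let
\[
\N(X)=\bigl(tX+(1-t)X_{22}|1\rangle\langle1|\bigr)\oplus(1-t)(X_{00}+X_{11}).
\]
The first block of $\N(X)$ is $t(\id+\mathcal J)(X)$, where $\mathcal J(X)=\frac{1-t}tX_{22}|1\rangle\langle1|$. We have $\mathcal J^2=0$ and $\|\mathcal J(X)\|_{\kappa,\sigma}\le\|X\|_{\kappa,\sigma}$, so $(\id+\mathcal J)^{-1}=\id-\mathcal J$ has norm at most $2$. The first block of $\tau$ is at most $2t\sigma$. By \eqref{eq:order},
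\[
\|\N(X)\|_{\kappa,\tau}^2\ge\frac{t^2}{2t}\cdot\frac14\,\|X\|_{\kappa,\sigma}^2=\frac t8\,\|X\|_{\kappa,\sigma}^2 .
\]

Now take $\rho=\sigma+\frac\varepsilon2\diag(1-2t,\ t-1,\ t)$. Its entry at $|1\rangle$ is $\varepsilon(1+t)/2$, so $D_f(\rho\|\sigma)\ge\varepsilon f(3/4)$. The outputs $\N(\rho)$ and $\tau$ agree at $|1\rangle$. The entry at $|0\rangle$ and the second block contribute $O(\varepsilon^2)$ to their divergence. The entry at $|2\rangle$ contributes
\[
\varepsilon t^3f\Bigl(1+\frac1{2t}\Bigr)=\frac{\varepsilon t}4\,\nu\Bigl(1+\frac1{2t}\Bigr).
\]
Let $\varepsilon\to0$. Restricting to diagonal matrices gives the classical statement.
\end{proof}

For bounded $f$ the bound has order $t^2$, and for the relative entropy it has order $t^2\log(1/t)$. So the exponent two cannot be lowered in Theorem~\ref{thm:hel} or in Theorem~\ref{thm:relent}.

\subsection{Classical Channels}

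Let $\Lambda_f^{\mathrm{cl}}$ be defined as in \eqref{eq:envelope}, but with stochastic matrices and probability vectors. All the metrics then reduce to $\chi^2$. In this setting Proposition~\ref{prop:sharp} gives the exact order.

\begin{theorem}[The Classical Guaranteed Fraction]\label{thm:classical}
If $f\in\mathcal F$ and $f(0^+)<\infty$, then $\Lambda_f^{\mathrm{cl}}(\eta)\asymp\eta\,\nu(1/\eta)$ for $0<\eta<1$.
\end{theorem}

\begin{proof}
Since $\nu$ is non-increasing and $x\nu(x)$ is non-decreasing, rescaling the argument of $\nu$ by a constant changes $\nu$ by at most a constant factor. The upper bound therefore follows from Proposition~\ref{prop:sharp} with $t=8\eta$ when $\eta\le1/16$, and it is trivial otherwise.

For the lower bound, let $P\varphi=\N(\varphi\sigma)/\tau$. This is an averaging operator with $\mathbb E_\tau P\varphi=\mathbb E_\sigma\varphi$, and the hypothesis says that $\mathbb E_\tau(P\varphi)^2\ge\eta\,\mathbb E_\sigma\varphi^2$ for all $\varphi$. Put $r=\rho/\sigma$ and $L=64/\eta$. The output divergence is $\delta=\mathbb E_\tau f(Pr)$. Split the input divergence $\mathbb E_\sigma f(r)$ as $D_1+D_2$, according to whether $r\le L$ or $r>L$. Define
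\[
g(x):=\min\Bigl\{x,\ \sqrt{x\cdot x\nu(x)/\nu(L)}\Bigr\}.
\]
This function is concave and equals $x$ on $[0,L]$. For $x\ge L$,
\[
\frac{f(x)}{4\nu(L)}\le(g(x)-1)^2\le\frac{4f(x)}{\nu(L)},\qquad x\le\frac{4f(x)}{L\nu(L)} .
\]
For $x\le L$ we have $f(x)/\nu(0^+)\le(x-1)^2\le f(x)/\nu(L)$.

Take $\varphi=g(r)-1$. By Jensen's inequality, $P\varphi\le g(Pr)-1$, so the positive part of $P\varphi$ has square at most $4f(Pr)/\nu(L)$. The negative part is at most $1$, and also at most $(1-Pr)_++P(r-g(r))$. Its square is therefore at most $2f(Pr)/\nu(L)+2P(r-g(r))$. Taking expectations,
\[
\eta\Bigl(\frac{D_1}{\nu(0^+)}+\frac{D_2}{4\nu(L)}\Bigr)\le\eta\,\mathbb E_\sigma\varphi^2\le\mathbb E_\tau(P\varphi)^2\le\frac{6\delta}{\nu(L)}+\frac{8D_2}{L\nu(L)} .
\]
Since $8/L=\eta/8$, the last term can be absorbed on the left. We obtain
\[
\delta\ge\frac{\eta\,\nu(64/\eta)}{48\,\nu(0^+)}\,(D_1+D_2).\qedhere
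\]
\end{proof}

As $\eta\to0$, the order is $\eta^2$ for bounded $f$, $\eta^2\log(1/\eta)$ for the relative entropy, and $\eta^{3-\alpha}$ when $f$ grows like $x^\alpha$ with $1<\alpha\le2$.

\section{Inequivalence in the Unbounded Setting}\label{sec:negative}

We now show that the intermediate cases of Theorem~\ref{thm:classical} have no quantum counterpart. The counterexamples depend on how $f$ behaves under large rescalings, so we begin there.

\subsection{Scaling Limits and a Nearly Singular Filter}

In this subsection we assume that $f(0^+)<\infty$, and that $f$ is neither bounded nor quadratic. We write $\kappa=\kappa_f$. By \eqref{eq:nu} and \eqref{eq:kappa}, as $y\to\infty$,
\begin{equation}\label{eq:growth}
k(y)\to\infty,\qquad \frac{k(y)}y=k(1/y)\to0,\qquad f(y)\sim f''(1)\,y\,k(y).
\end{equation}

\begin{lemma}\label{lem:scaling}
There are a sequence of integers $M\to\infty$ and a non-decreasing concave function $\ell$ such that, locally uniformly,
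\[
\frac{k(Mx)}{k(M)}\to\ell(x)\ \text{ on }(0,\infty),\qquad\frac{f(Mx)}{f(M)}\to F(x):=x\ell(x)\ \text{ on }[0,\infty),
\]
and one of the following holds:
\begin{enumerate}
\item[(a)] $\ell(x)\to0$ and $\ell(x)/x\to\infty$ as $x\to0^+$;
\item[(b)] $\ell(x)=1$ for all $x>0$;
\item[(c)] $\ell(x)=x$ for all $x>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $k(Mx)/k(M)$ are non-decreasing and concave, and lie between $\min\{1,x\}$ and $\max\{1,x\}$. Hence they have locally uniform subsequential limits as $M\to\infty$. Rounding $M$ to an integer does not change these limits. The set of limits is closed, and it is invariant under $\ell\mapsto\ell(\varepsilon\,\cdot)/\ell(\varepsilon)$.

Take any limit $\ell$. If $\ell(0^+)>0$, then letting $\varepsilon\to0$ produces (b). If the non-increasing function $\ell(x)/x$ is bounded, then letting $\varepsilon\to0$ produces (c). Otherwise (a) holds.

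The statement about $f$ follows from \eqref{eq:growth} on $(0,\infty)$. Near $0$, use the convexity bound $0\le f(Mx)\le\max\{f(0^+),f(M\varepsilon)\}$ for $x\le\varepsilon$.
\end{proof}

From now on $M$ runs along this sequence. Suppose that $A_M\to A$ are positive semidefinite matrices of fixed size, and that $B=\sum_jb_j|j\rangle\langle j|>0$. Then \eqref{eq:Df} gives
\begin{equation}\label{eq:limit}
\frac M{f(M)}\,D_f(A_M\|B/M)\ \longrightarrow\ \sum_jb_j\langle j|F(A/b_j)|j\rangle .
\end{equation}
The limit is $\Tr A$ in case (b), and $\Tr A^2B^{-1}$ in case (c). Since $M/f(M)\to0$, bounded contributions to a divergence vanish on this scale.

In cases (b) and (c) we use a filter that is close to the identity in the metric, but almost singular in the norm that appears in \eqref{eq:limit}.

\begin{lemma}\label{lem:filter}
Assume (b) or (c). Let $1/2<a<1$, $n\ge2$ and $\varepsilon_n:=a^n/(1-a)$. There are a full-rank state $\sigma_0$ on $\mathbb C^n$, a non-unitary contraction $K$ and a unit vector $\psi$ such that
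\[
K\sigma_0K^*\le\sigma_0,\qquad\|KXK^*\|_{\kappa,\sigma_0}\ge(2a-1)^2\|X\|_{\kappa,\sigma_0}\quad\text{for all }X .
\]
Moreover, $\|K\psi\|\le\varepsilon_n$ in case (b), and $\|\sigma_0^{-1/2}K\psi\|\le\varepsilon_n\|\sigma_0^{-1/2}\psi\|$ in case (c).
\end{lemma}

\begin{proof}
Put $\theta=(1-a)/2$. We choose $\lambda_1,\dots,\lambda_n>0$, with weights $m_{ij}=k(\lambda_i/\lambda_j)/\lambda_i$, so that $\lambda_i<\theta^2\lambda_{i-1}$ and, for all $i\ge2$ and all $j$,
\begin{equation}\label{eq:weights}
\frac{m_{i-1,j}}{m_{ij}}\le\theta^2\ \text{ in case (b)},\qquad\quad\frac{k(\lambda_i/\lambda_j)}{k(\lambda_{i-1}/\lambda_j)}\le\theta^2\ \text{ in case (c)}.
\end{equation}
Start from $\lambda_1=1$. Given $\lambda_1,\dots,\lambda_{p-1}$, try $\lambda_p=1/M$. There are three kinds of new ratios in \eqref{eq:weights}.
\begin{itemize}
\item If $i<j=p$, the ratio tends to $\lambda_i/\lambda_{i-1}<\theta^2$ in both cases, by Lemma~\ref{lem:scaling}.
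\item If $j<i=p$, it is a constant multiple of $1/k(M\lambda_j)$ in case (b), and of $k(1/(M\lambda_j))$ in case (c).
\item If $i=j=p$, it equals $k(M\lambda_{p-1})/(M\lambda_{p-1})$ in case (b), and $1/k(M\lambda_{p-1})$ in case (c).
\end{itemize}
The last two kinds tend to $0$ by \eqref{eq:growth}, so a large $M$ works. All the conditions are scale-invariant, and we normalise to obtain a state $\sigma_0=\diag(\lambda_1,\dots,\lambda_n)$.

Let $J$ be the shift with $Je_i=e_{i-1}$ and $Je_1=0$. Put $T=J$ in case (b), and $T=\sigma_0^{1/2}J^*\sigma_0^{-1/2}$ in case (c). In both cases $T$ and $\sigma_0^{-1/2}T\sigma_0^{1/2}$ are nilpotent contractions, and \eqref{eq:weights} says that $\|TX\|_{\kappa,\sigma_0}\le\theta\|X\|_{\kappa,\sigma_0}$. Define
\[
\Theta(z)=\frac{a-z}{1-az}=a-(1-a^2)\sum_{j\ge1}a^{j-1}z^j,\qquad K=\Theta(T).
\]
The function $\Theta$ maps contractions $C$ to contractions, because
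\[
\|(1-aC)x\|^2-\|(a-C)x\|^2=(1-a^2)\bigl(\|x\|^2-\|Cx\|^2\bigr).
\]
So $K$ and $\sigma_0^{-1/2}K\sigma_0^{1/2}$ are contractions, and the latter fact means that $K\sigma_0K^*\le\sigma_0$. Also $\det K=a^n$, so $K$ is not unitary.

The power series gives $\|(K-a)X\|_{\kappa,\sigma_0}\le(1+a)\theta\|X\|_{\kappa,\sigma_0}\le(1-a)\|X\|_{\kappa,\sigma_0}$. Hence $\|KX\|_{\kappa,\sigma_0}\ge(2a-1)\|X\|_{\kappa,\sigma_0}$. Taking adjoints gives the same bound for $XK^*$.

Finally, $\xi=\sum_ja^je_j$ satisfies $(a-J)\xi=a^{n+1}e_n$ and $\|\xi\|\ge a$. Thus $\Theta(J)$ has a singular value at most $\varepsilon_n$. In case (b) we have $K=\Theta(J)$, and in case (c) we have $\sigma_0^{-1/2}K\sigma_0^{1/2}=\Theta(J)^*$. This provides $\psi$.
\end{proof}

\subsection{The Classification}

\begin{theorem}[Dimension-Free Comparison of Divergence and Riemannian Coefficients]\label{thm:class}
Let $f\in\mathcal F$ and $0<\eta<1$.
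\begin{enumerate}
\item[(i)] If $f$ is quadratic, then $\Lambda_f(\eta)\asymp\eta$.
\item[(ii)] If $f$ is bounded, then $\Lambda_f(\eta)\asymp\eta^2$.
\item[(iii)] Otherwise, $\Lambda_f(\eta)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Pointwise comparisons between functions $f$, or between functions $\kappa$, pass directly to the divergences, the metrics and their coefficients.

(i) Here $c\le\nu\le\nu(0^+)$. So $D_f(\rho\|\sigma)$ and $\|\rho-\sigma\|_{\kappa_f,\sigma}^2$ are both comparable to $\Tr(\rho-\sigma)^2\sigma^{-1}$, which gives the lower bound. For the erasure channel $X\mapsto\eta X\oplus(1-\eta)\Tr X$, both coefficients equal $\eta$, which gives the upper bound.

(ii) Here $\nu(x)\asymp1/(1+x)$, so $f(x)\asymp(\sqrt x-1)^2$ and $\kappa_f\asymp\kappa_{\min}$. The lower bound is Theorem~\ref{thm:hel}. The upper bound is Proposition~\ref{prop:sharp} with $t=8\eta$ when $\eta\le1/16$, and it is trivial otherwise.

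(iii) Choose $p\in(0,1)$ with $(1-p)^2=\eta$. For any $\sigma$, the depolarising channel
\begin{equation}\label{eq:depol}
\N(X)=(1-p)X+p\,(\Tr X)\,\sigma
\end{equation}
has $\er_\kappa(\N,\sigma)=\eta$ for every $\kappa$. If $f(0^+)=\infty$, take $\sigma=I/2$ on a qubit and let $\rho$ approach a pure state. The input divergence tends to infinity while the output divergence stays bounded. We may therefore assume that $f(0^+)<\infty$, and apply Lemma~\ref{lem:scaling}.

\emph{Case (a).} Use \eqref{eq:depol} on a qutrit, with $\sigma=\diag\bigl(\frac{M-1}{2M},\frac{M-1}{2M},\frac1M\bigr)$. Fix $\rho$, and put $\rho_\infty=(1-p)\rho+p\diag(\frac12,\frac12,0)$. Only the third term of \eqref{eq:Df} can be unbounded as $M\to\infty$. By Lemma~\ref{lem:scaling}, the ratio of output to input divergence tends to
\[
\langle3|F(\rho_\infty)|3\rangle\big/\langle3|F(\rho)|3\rangle,
\]
provided that the denominator is non-zero. Take
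\[
\rho=(1-\varepsilon)|2\rangle\langle2|+\varepsilon|\xi\rangle\langle\xi|,\qquad|\xi\rangle=\sqrt{1-\theta}\,|1\rangle+\sqrt\theta\,|3\rangle,\qquad 0<\varepsilon\le p/4,\quad0<\theta<1 .
\]
The denominator is $\theta\varepsilon\,\ell(\varepsilon)$. The block of $\rho_\infty$ on $|1\rangle,|3\rangle$ has first diagonal entry at least $p/2$, second diagonal entry at most $\theta\varepsilon$, and squared off-diagonal entry at most $\theta\varepsilon^2$. Its smaller eigenvalue is thus at most $\theta\varepsilon$. Its larger eigenvalue lies in $[p/2,1]$, and by the eigenvalue equation the corresponding eigenvector has squared overlap at most $16\theta\varepsilon^2/p^2$ with $|3\rangle$. Since $F$ is non-decreasing and $F(1)=1$,
\[
\Lambda_f(\eta)\le\frac{\ell(\theta\varepsilon)}{\ell(\varepsilon)}+\frac{16\varepsilon}{p^2\,\ell(\varepsilon)} .
\]
Let $\theta\to0$ and then $\varepsilon\to0$. By (a), the right side tends to $0$.

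\emph{Cases (b) and (c).} Fix $a\in(1/2,1)$ with $a^2(2a-1)^4\ge\eta$, and take $\sigma_0,K,\psi$ from Lemma~\ref{lem:filter}. On $\mathbb C^n\otimes\mathbb C^M$, let $\sigma=\sigma_0\otimes I/M$ and $\hat K=K\otimes I$. Define the channel
\[
\N(X)=\bigl(a\hat KX\hat K^*+(1-a)(\Tr X)\,\sigma\bigr)\ \oplus\ a\Tr\bigl[(I-\hat K^*\hat K)X\bigr].
\]
The first block of $\tau$ is $\tau_0\otimes I/M$, where $\tau_0=aK\sigma_0K^*+(1-a)\sigma_0$ satisfies $(1-a)\sigma_0\le\tau_0\le\sigma_0$. The squared norm at $\sigma$ is $M$ times the sum of the squared norms at $\sigma_0$ of the $M^2$ blocks of $X$. Hence, for traceless $X$, Lemma~\ref{lem:filter} and \eqref{eq:order} give
\[
\|\N(X)\|_{\kappa,\tau}\ge a\|\hat KX\hat K^*\|_{\kappa,\sigma}\ge a(2a-1)^2\|X\|_{\kappa,\sigma}.
\]
So $\er_\kappa(\N,\sigma)\ge\eta$.

Now let $\rho=\psi\psi^*\otimes|0\rangle\langle0|$ and $\phi=K\psi$. All four states are block diagonal with respect to the basis of $\mathbb C^M$. The sectors other than $|0\rangle$ contribute $O(1)$ in total to either divergence. So does the second block of the output, since it does not depend on $M$ and $\Tr[(I-K^*K)\sigma_0]>0$. Therefore
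\[
D_f(\rho\|\sigma)=D_f\Bigl(\psi\psi^*\Big\|\frac{\sigma_0}M\Bigr)+O(1),\qquad
D_f(\N(\rho)\|\tau)=D_f\Bigl(a\phi\phi^*+\frac{1-a}M\sigma_0\Big\|\frac{\tau_0}M\Bigr)+O(1).
\]
By \eqref{eq:limit}, their ratio tends to $a\|\phi\|^2$ in case (b), and to
\[
\frac{a^2\|\phi\|^2\,\langle\phi,\tau_0^{-1}\phi\rangle}{\langle\psi,\sigma_0^{-1}\psi\rangle}
\]
in case (c). Both limits are at most $\varepsilon_n^2/(1-a)$, which tends to $0$ as $n\to\infty$.
\end{proof}

The relative entropy belongs to case (b). Its BKM coefficient can thus be arbitrarily close to $1$ while its divergence coefficient is arbitrarily close to $0$. In particular, the Bures hypothesis cannot be removed from Theorem~\ref{thm:relent}.

Functions growing like $x^\alpha$ with $1<\alpha<2$, which underlie the Petz--R\'enyi divergences of those orders, belong to case (a). For them no additional metric can help, since all Riemannian coefficients of \eqref{eq:depol} are equal.

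\section{Applications}\label{sec:apps}

\subsection{Robustness of Mutual Information}

LaRacuente and Smith \cite{LS23} showed that arbitrarily weak noise can remove almost all of the mutual information between a system and a reference. Their examples use input marginals that approach the boundary of the state space. It is natural to ask how robust correlations are at a \emph{given} marginal. Define
\[
\check\eta^{\,I}(\N,\sigma):=\inf\Bigl\{\frac{I(R;B)_{(\id\otimes\N)(\rho)}}{I(R;A)_\rho}:\ \rho_A=\sigma,\ I(R;A)_\rho>0\Bigr\},
\]
where the quantum reference $R$ has arbitrary finite dimension. Because Theorem~\ref{thm:relent} does not depend on the dimension, it applies uniformly in $R$. The relevant local quantity is
\[
\gamma(\N,\sigma):=\inf_{X\ne0}\frac{\Tr\N(X)^*\tau^{-1}\N(X)}{\Tr X^*\sigma^{-1}X},
\]
with $X$ not necessarily Hermitian. It is the smallest squared singular value of $L_\tau^{-1/2}\circ\N\circ L_\sigma^{1/2}$. The corresponding contraction quantity, and its stability under adding a reference, are used in \cite{GG}.

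\begin{theorem}[One Eigenvalue Controls the Surviving Mutual Information]\label{thm:MI}
Let $\N:\mathcal B(\Hs)\to\mathcal B(\Hs)$ be a channel, and let $\sigma$ and $\N(\sigma)$ have full rank on $\Hs$. With $\gamma=\gamma(\N,\sigma)$,
\[
\frac{\gamma^2}{704\log(8/\gamma)}\le\check\eta^{\,I}(\N,\sigma)\le\gamma ,
\]
where the left side is read as $0$ if $\gamma=0$.
\end{theorem}

\begin{proof}
For the lower bound, let $\gamma>0$. Then $\N$ is injective, and hence invertible. Denoting adjoint maps by a hat, we have $\widehat\N L_\tau^{-1}\N\ge\gamma L_\sigma^{-1}$. Inverting this gives
\[
\N^{-1}L_\tau\,\widehat\N^{-1}\le\gamma^{-1}L_\sigma .
\]
Since $\N$ commutes with $X\mapsto X^*$, the same holds for right multiplications. Let $\omega$ be a full-rank state of $R$, and put $\mathcal M=\id\otimes\N$. Tensor the two inequalities with $L_\omega$ and $R_\omega$ respectively, combine them with weights $s,t\ge0$ not both zero, and invert again:
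\[
\widehat{\mathcal M}\,(sL_{\omega\otimes\tau}+tR_{\omega\otimes\tau})^{-1}\mathcal M\ \ge\ \gamma\,(sL_{\omega\otimes\sigma}+tR_{\omega\otimes\sigma})^{-1}.
\]
Hence $\er_\kappa(\mathcal M,\omega\otimes\sigma)\ge\gamma$ for every $\kappa$. Now restrict $R$ to the support of $\omega=\rho_R$, and apply Theorem~\ref{thm:relent} to $I(R;A)=D(\rho\|\omega\otimes\sigma)$.

For the upper bound, let $X\neq0$ be traceless, let $\omega=\diag(1-p,p)$, and take
\[
\rho=\omega\otimes\sigma+\varepsilon Y,\qquad Y=|0\rangle\langle1|\otimes X+|1\rangle\langle0|\otimes X^* .
\]
For small $\varepsilon$ this is a state with marginals $\omega$ and $\sigma$. By \eqref{eq:local}, as $\varepsilon\to0$ the ratio of mutual informations tends to the ratio of the squared BKM norms of $\mathcal M(Y)$ and $Y$. As $p\to0$,
\[
\frac{\|Y\|_{\BKM,\omega\otimes\sigma}^2}{2\log(1/p)}\to\Tr X^*\sigma^{-1}X,
\]
and similarly at the output. So $\check\eta^{\,I}$ is at most the quotient defining $\gamma$, for every traceless $X$. It is also at most $1$, which is the value of that quotient at $X=\sigma$. Since $\sigma$ is orthogonal to the traceless operators for both forms in the quotient, $\check\eta^{\,I}\le\gamma$.
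\end{proof}

Thus, along any sequence of such channels and states, of any sizes, mutual information is uniformly robust if and only if $\gamma$ stays bounded away from zero.

\subsection{Hypothesis Testing and Quantum Markov Chains}

The hypothesis $\er_{\min}(\N,\sigma)\ge\eta$ says that noise reduces the Fisher information of any parameter at $\sigma$ by at most a factor $\eta$. This limits the effect of noise on every test of $\sigma$, however distant the alternative.

\begin{corollary}[Estimation Controls Testing]
Let $0<\eta\le\er_{\min}(\N,\sigma)$. Suppose that $n$ copies suffice to distinguish a state $\rho$ from $\sigma$, with equal priors and error probability at most $1/10$. Then $\lceil2000\,n/\eta^2\rceil$ copies suffice to distinguish $\N(\rho)$ from $\N(\sigma)$ with the same guarantee.
\end{corollary}

\begin{proof}
Let $\alpha=\Tr\rho^{1/2}\sigma^{1/2}=1-H(\rho\|\sigma)/2$. The optimal error probability is $\frac12-\frac14\|\rho^{\otimes n}-\sigma^{\otimes n}\|_1$, and Holevo's inequalities \cite{Holevo} state that
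\[
1-\alpha^n\le\tfrac12\|\rho^{\otimes n}-\sigma^{\otimes n}\|_1\le\sqrt{1-\alpha^{2n}} .
\]
The assumption forces $\alpha^n\le3/5$, so $nH(\rho\|\sigma)\ge4/5$ by Bernoulli's inequality. Theorem~\ref{thm:hel} gives $\beta:=H(\N(\rho)\|\tau)\ge\eta^2/(600n)$. With $m\ge2000n/\eta^2$ output copies, the error probability is at most $\frac12e^{-m\beta/2}\le\frac12e^{-5/3}<\frac1{10}$.
\end{proof}

If $\N(\sigma)=\sigma$, then $\er_\kappa(\N^n,\sigma)\ge\er_\kappa(\N,\sigma)^n$. Theorem~\ref{thm:relent} then gives a companion to the reverse Markov convergence theorem of \cite{IWBS}: if the Bures and BKM coefficients of $\N$ at $\sigma$ are at least $\eta>0$, then
\[
D(\N^n(\rho)\|\sigma)\ge\frac{\eta^{2n}}{704\log(8/\eta^n)}\,D(\rho\|\sigma)\qquad\text{for all }\rho\text{ and all }n\ge1 .
\]
Unlike the result of \cite{IWBS}, this requires $\N$ to be injective. In return, it needs neither primitivity nor a waiting time, and its prefactor does not involve the spectrum of $\sigma$.

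\section{Conclusion and Open Problems}

We have determined when the Riemannian expansion coefficient at one state gives a dimension-free lower bound on the expansion coefficient of the corresponding standard $f$-divergence (Theorem~\ref{thm:class}). Apart from the quadratic case, this happens exactly for bounded divergences, and the optimal relation is then a square. The relative entropy is not controlled by its own metric, but it is controlled by that metric together with the Bures metric (Theorem~\ref{thm:relent}). Both positive results come from the fact that a channel with a positive Bures coefficient cannot erase the part of a state that greatly exceeds the reference (Theorem~\ref{thm:tails}).

Some questions remain. First, under the hypothesis of Theorem~\ref{thm:relent}, our lower and upper bounds have orders $\eta^2/\log(1/\eta)$ and $\eta^2\log(1/\eta)$. We do not know whether the classical order $\eta^2\log(1/\eta)$ is the true one. Secondly, we have not optimised the constants, and our lower bounds do not tend to $1$ as $\eta\to1$. A dimension-free estimate in that regime would be useful for approximate recoverability. Finally, for which other unbounded $f$ does a lower bound on all the Riemannian coefficients suffice? It does for $x\log x$ and for quadratic $f$, and it does not for $x^\alpha$ with $1<\alpha<2$.

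\end{document}
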